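\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}

\newcommand{\Paragraph}[1]{\par\addvspace{2pt}\noindent\textbf{#1.}}
\newcounter{discussion}
\newcommand{\Discussion}[2]{\par\addvspace{4pt}\refstepcounter{discussion}\label{#1}%
  \noindent\textbf{\textit{Discussion}~\thediscussion: #2.}\ }
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Neighbors Nobody Misses: A Short Proof of the Scaling Law of Graph-Based Vector Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph-based indexes such as HNSW and Vamana answer a nearest neighbor query by walking from vector to vector. Faghfoor Maghrebi, Eslami, and Dayan recently gave a scaling law for the cost of this walk on $N$ random vectors of intrinsic dimensionality~$d$. At fixed recall, the cost is $N^{\Theta(1)}$ while $d=\Theta(\log N)$, and it becomes subpolynomial and then poly-logarithmic as $N$ outgrows~$d$. Their argument for the power law splits into cases by degree and relies on adapting a long analysis of a different search on a different graph. Is this machinery needed?

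We show that it is not. We delete the query's nearest neighbors and run the search on what remains. (1)~A cheap search cannot notice the deletion unless a deleted vector is close to a node it expands. (2)~This is unlikely, because high-dimensional balls barely overlap. A union bound finishes the proof.

This one argument covers both phases of the search, every degree bound, hierarchical and incremental constructions, and any adaptive search strategy. We complete the law with a short proof of the transition to poly-logarithmic cost. Our proofs use only elementary geometry and probability.
\end{abstract}

\maketitle

\section{Introduction}

Applications increasingly represent their data as high-dimensional vectors and retrieve items by proximity to a query. As these collections grow, their operators need to know how much more each query will cost.

\Paragraph{Graph-based Indexes}
Popular indexes for this task link each vector to a short list of others~\cite{SNG,HNSW,Vamana}. A search follows these links toward the query. Its cost is the number of vectors it compares with the query, and its \emph{recall} is the share of the $k$ true nearest neighbors it finds.

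\Paragraph{The Scaling Law}
Faghfoor Maghrebi, Eslami, and Dayan~\cite{FED} observed that, at fixed recall, cost often grows as a power of the dataset size~$N$. Their main theoretical result~\cite[Table~3 and Section~4.2]{FED} explains this through the intrinsic dimensionality~$d$. In the \emph{sparse regime}, $d=\Theta(\log N)$, the cost is $N^{\Theta(1)}$. In the \emph{dense regime}, $d=o(\log N)$, it drops to $N^{o(1)}$, and it is poly-logarithmic once $d=O(\log\log N)$.

\Paragraph{The Existing Argument}
The hard part of this law is the lower bound in the sparse regime. The argument in~\cite{FED} bounds the probability that an edge is pruned and then treats large and small degree bounds separately. For small ones, it shows that part of the index is a nearest neighbor graph and invokes Laarhoven's analysis~\cite{Laarhoven}. That analysis follows a restarted greedy walk on a distance-threshold graph. It must therefore be adapted to bounded degrees, to beam search, and to incremental insertion, and \cite{FED} leaves these adaptations to the reader. This prompts our question: \emph{can the power law be proven without analyzing how the walk moves?}

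\Paragraph{Observations}
Two observations suffice. (1)~A list with few entries contains only short edges, because a few neighbors cannot prune a whole ball of candidates. (2)~Until the search finds a true nearest neighbor, it behaves exactly as if those neighbors had been deleted. Its route is thus fixed before we reveal where they are, and a short edge out of a fixed node is unlikely to land on one. Both observations become quantitative through the same bound on the overlap of two balls.

\Paragraph{Core Contribution: A Direct Proof}
We turn these observations into a proof of the power law consisting of two lemmas and a coupling (Section~\ref{sec:sparse}). It has no case split on the degree, no reduction to another graph, and no estimate of the search's progress. Deleting $k$ points bounds the cost of finding the nearest neighbors. Deleting many more bounds the cost of merely reaching their vicinity.

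\Paragraph{Additional Contribution: The Complete Law}
We also give a self-contained proof of the dense regime, built from known ideas (Section~\ref{sec:dense}). Finally, we show that the exponent of the power law can equal~$1$, and give conditions under which it is smaller (Discussion~\ref{disc:exponent}).

\section{Background}
\label{sec:background}

This section defines the indexes and searches we analyze and reviews earlier work. The dataset consists of points $X_1,\dots,X_N$, and $j$ is the \emph{label} of~$X_j$. We write $B(u,r)$ for the closed Euclidean ball of radius $r$ around~$u$, and $r_j$ for the distance from the query $q$ to its $j$-th nearest point.

\Paragraph{Pruning}
A node $u$ draws its \emph{list} of out-neighbors from a \emph{pool} of candidates. It scans the other members of the pool by increasing distance, keeps each candidate $v$ unless a previously kept $w$ \emph{occludes} it, and stops once it has kept $M$ of them. The cap $M$ is arbitrary and may be infinite. In Vamana~\cite{Vamana}, $w$ occludes $v$ when $\alpha\|v-w\|\le\|v-u\|$, for a constant $\alpha\ge1$. SNG~\cite{SNG} and HNSW~\cite{HNSW} use $\alpha=1$, and $\tau$-MG~\cite{tauMG} occludes only in cases where SNG does. Our lower bounds allow any rule that depends on $u,v,w$ alone and satisfies
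\begin{equation}
\label{eq:rule}
w \text{ occludes } v \quad\Longrightarrow\quad \|v-w\|\le\|v-u\|.
\end{equation}

\Paragraph{Layers and Pools}
An index has $\ell=O(\log N)$ layers, each a sequence of distinct labels chosen independently of the points and the query. HNSW has several layers, while the other indexes have one that contains all labels. A node has one list in each of its layers. In a batch construction, the pool is the whole layer. The construction is \emph{exact} if also $M=\infty$. In an incremental construction with $ef_{\text{construction}}=\infty$, the pool of the $m$-th node is the first $m$ nodes. As in the analysis of~\cite{FED}, its list points to earlier nodes; Discussion~\ref{disc:reverse} adds reverse links.

In every case, a pool is a prefix of a layer. Hence, if $m_j$ is the size of the smallest pool containing label~$j$,
\begin{equation}
\label{eq:harmonic}
\sum_j 1/m_j\le \ell\,(1+\ln N).
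\end{equation}

\Paragraph{Search}
At each step, a search either \emph{evaluates} its next entry node or \emph{expands} an evaluated node, meaning that it evaluates every entry in one of that node's lists. Its choices may depend on $q$, on random coins, and on all lists and points it has seen. Its \emph{cost} after a step is the number of distinct points evaluated so far. Unless stated otherwise, the sequence of entry labels is independent of the points and the query. This covers a fixed entry, the top node of HNSW, and random restarts. \emph{Beam search} of width $L$ always expands the closest evaluated node not yet expanded. It stops when there is no such node, or when $L$ evaluated nodes are closer to $q$ than that node.

\Paragraph{Search on Random Data}
Laarhoven~\cite{Laarhoven} and Prokhorenkova and Shekhovtsov~\cite{PS} analyze search on threshold graphs over random spherical data. Closest to our lower bound is the work of Lu~\cite{Lu}, which obtains sharp exponents for adaptive search on threshold and nearest neighbor graphs when $\sqrt{\log N}\ll d\ll\log N$. For $d=\Theta(\log N)$, it determines the degree that greedy search needs to succeed from every entry. Other polynomial lower bounds in logarithmic dimension require greedy search to reach every dataset point~\cite{Diwan,Daliri}. We bound adaptive search on pruned graphs at fixed recall, and we do not seek the best exponent.

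\Paragraph{Borrowed Ideas}
The rarity of pruning in high dimension is the starting point of~\cite{FED}; see also~\cite{Ma}. Lemma~\ref{lem:overlap} is a crude form of known estimates for intersecting caps~\cite{BDGL}, which Laarhoven uses to estimate the chance of a final hop onto the nearest neighbor~\cite{Laarhoven}. The union bound in Lemma~\ref{lem:short} is the sample compression argument of Littlestone and Warmuth~\cite{LW}. Coupling two runs until they first differ is standard in query lower bounds, as is deferring random choices~\cite{Kleinberg}. In the dense regime, the packing and contraction arguments are due to Indyk and Xu~\cite{IX}, and our treatment of the beam follows the path argument of Al-Jazzazi et al.~\cite{ABS}.

\section{How the Cost Scales}
\label{sec:law}

We now state the law precisely. Throughout, $k$ and $\varepsilon>0$ are constants, $d\ge2$, and ``with high probability'' means with probability $1-o(1)$ as $N\to\infty$.

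\Paragraph{Search Phases}
Following~\cite{FED}, we call $B(q,(1+\varepsilon)r_k)$ the \emph{outer ball} and study two phases. The \emph{shortcut phase} lasts through the first step that evaluates a point of the outer ball. The \emph{exploration phase} is analyzed as a search of its own, as in~\cite[Section~4.2]{FED}, and lasts while its entry nodes and expanded nodes lie in the outer ball. We give it a generous start: its entries may be any points other than the $k$ nearest, picked with full knowledge of those $N-k$ points.

\Paragraph{Data Models}
The points are independent samples from a distribution $\mu$ of one of two kinds.

In the \emph{sphere model}, $\mu$ is uniform on the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$, and $q$ is one more sample. We write $V(r)$ for the mass of a ball of radius $r$ centered on the sphere, and set $\Lambda=1$.

In the \emph{local model}, used only for exploration, $q$ is fixed and $\mu$ is approximately uniform near it. In suitable units, $\mu$ restricted to $B(q,2)$ lies on a $d$-dimensional flat through $q$, with density between $f$ and $\Lambda f$ for a constant~$\Lambda$. Here $V(r)$ is $f$ times the volume of a $d$-dimensional ball of radius~$r$. The neighborhood $B(q,1)$ contains the outer ball with high probability and has polynomial size: $NV(1)\ge N^{b}$ for a constant $b>0$. Elsewhere, $\mu$ is arbitrary. For the upper bound only, we assume as in~\cite{FED} that the dataset has doubling dimension $O(d)$ and that its largest and smallest distances have ratio $N^{O(1)}$.

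\begin{table}[t]
\centering
\scriptsize
\setlength{\tabcolsep}{3pt}
\caption{The scaling law of~\cite{FED}, made precise by Theorem~\ref{thm:main}. As in~\cite{FED}, upper bounds marked $\dagger$ are for exact Vamana.}
\label{tab:law}
\begin{tabular}{lcccc}
\toprule
& $\log N=o(d)$ & $d=\Theta(\log N)$ & $d=o(\log N)$ & $d=O(\log\log N)$\\
\midrule
Shortcut & $O(1)$ & $N^{\Theta(1)}$ & $N^{o(1)}$\,$^\dagger$ & $(\log N)^{\Theta(1)}$\,$^\dagger$\\
Exploration & $\Theta(N)$ & $N^{\Theta(1)}$ & $N^{o(1)}$ & $(\log N)^{O(1)}$\\
Total & $\Theta(N)$ & $N^{\Theta(1)}$ & $N^{o(1)}$\,$^\dagger$ & $(\log N)^{\Theta(1)}$\,$^\dagger$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[\textsc{Scaling Law}]
\label{thm:main}
Each of the following holds with high probability.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Power law.} Let $d=\Theta(\log N)$. There is a constant $c>0$ such that, for any given index and search from Section~\ref{sec:background}:
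\begin{enumerate}[label=(\roman*),leftmargin=*]
\item on the sphere, the search evaluates none of the $k$ nearest neighbors within cost $N^c$;
\item on the sphere, the shortcut phase costs more than $N^c$, provided the outer ball holds at most $N^{1-b}$ points for a fixed $b>0$;
\item in both models, the exploration phase evaluates none of the $k$ nearest neighbors within cost $N^c$.
\end{enumerate}
\item \textbf{Transition.} In both models, the exploration phase of SNG, HNSW, and Vamana costs at most $2^{O(d)}(\log N)^{O(1)}$. On the sphere, beam search of a suitable width on exact Vamana with $\alpha>1$ returns all $k$ nearest neighbors at total cost at most $2^{O(d)}\log^5N$. If $d=o(\log N)$, the shortcut phase on the sphere costs more than $\sqrt{\ln N}$ for any index.
\item \textbf{Small datasets.} On the sphere with $\log N=o(d)$, the outer ball contains all $N$ points. Thus the shortcut phase costs~$1$ and exhaustive exploration costs~$N$. If $N=O(M)$, a single expansion in batch Vamana with $\alpha>1$ already costs $\Theta(N)$.
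\end{enumerate}
\end{theorem}

\Paragraph{Reading the Theorem}
Theorem~\ref{thm:main} yields Table~\ref{tab:law}. A search with expected recall $\rho>0$ finds a true neighbor with probability at least~$\rho$. By part~(a), its average cost lies between $(\rho-o(1))N^c$ and $N$, so it is $N^{\Theta(1)}$. Some proviso is needed in~(ii), since an outer ball that holds all the data leaves no shortcut phase. Part~(b) gives both transition scales: $2^{O(d)}$ is subpolynomial once $N=2^{\omega(d)}$, and poly-logarithmic once $N\ge2^{2^{\Omega(d)}}$.

\Paragraph{Scope}
The prose of~\cite{FED} describes the exponent as less than~$1$, while its table and its derivation also allow the exponent~$1$. We prove the latter form, since the strict form is false in general (Discussion~\ref{disc:exponent}). For SNG and HNSW, the first column refers to exhaustive exploration, as in~\cite[Section~4.1]{FED}. Like~\cite{FED}, we give no upper bound on their shortcut cost from a single entry in the dense regime. We do not revisit its side result that SNG takes more steps than Vamana there.

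\section{Theoretical Analysis}

We first record the facts about volumes that both regimes need. We then prove part~(a) of Theorem~\ref{thm:main} in Section~\ref{sec:sparse}, part~(b) in Section~\ref{sec:dense}, and part~(c) in Section~\ref{sec:small}.

\Paragraph{Setting}
The \emph{manifold} is the sphere or the flat. Every point of the sphere is \emph{interior}, and a point of the flat is interior if it lies in $B(q,1)$. We may assume that only interior nodes are expanded.

\Paragraph{Ball Volumes}
In both models, for $A\ge1$ and $g>0$,
\begin{gather}
V(r)\le r^d, \qquad V(Ar)\le A^d\,V(r), \label{eq:grow}\\
V(r')\le(1-g^2/4)^{d/2}\,V(r) \quad\text{if } r'^2+g\le r^2\le2. \label{eq:shrink}
\end{gather}
On the flat, these follow from $V(r)=V(1)r^d$ and $V(1)\le1$. On the sphere, $V(r)\propto\int_0^r x^{d-1}(1-x^2/4)^{d/2-1}dx$ for $r\le2$, so $V(r)/r^d$ is nonincreasing. For $r\le\sqrt2$, let $y\le r$ be the sine of the cap's angle, so that $y^2=1-(1-r^2/2)^2$. Then $V(r)\propto y^d\int_0^1x^{d-1}(1-y^2x^2)^{-1/2}dx$, so $V(r)/y^d$ increases with $y$, up to $1/2$ at $y=1$. This gives $V(r)\le r^d$. It also gives~\eqref{eq:shrink}, since lowering $r^2$ by $g$ lowers $y^2$ by at least $g^2/4$.

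\Paragraph{Separation}
By~\eqref{eq:grow} and a union bound over pairs, with probability $1-O(1/N)$,
\begin{equation}
\label{eq:sep}
\|u-w\|\ge N^{-3/d}
\end{equation}
whenever $u$ is $q$ or an interior node and $w$ is another node.

\subsection{Sparse Regime}
\label{sec:sparse}

Let $d=\Theta(\log N)$. Fix a constant radius $R<\sqrt2$, with $R=1$ in the local model. In this regime $N^{-3/d}$ is at least a constant $\gamma\in(0,R]$, so~\eqref{eq:sep} keeps points a constant distance apart.

\Paragraph{Balls Barely Overlap}
The next lemma is the geometric core of the proof. We will use it once for pruning, with $t=s$, and once for searching, with $t\le D$.

\begin{lemma}[\textsc{Small Overlap}]
\label{lem:overlap}
There is a constant $\eta>0$ such that the following holds for large~$N$. Let $u$ be interior, and let $w$ be a point of the manifold at distance $D\in[\gamma,2]$ from~$u$. If $\gamma\le s\le R$, $t\le R$, and $t\le\max(s,D)$, then
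\[
\mu\bigl(B(u,s)\cap B(w,t)\bigr)\le N^{-\eta}\,V(s).
\]
\end{lemma}

\begin{proof}
We move the center slightly toward $w$ and find that a smaller ball covers the intersection. Let $z=(1-\lambda)u+\lambda w$ for a small $\lambda>0$. Any $v$ in both balls satisfies
\begin{align*}
\|v-z\|^2&=(1-\lambda)\|v-u\|^2+\lambda\|v-w\|^2-\lambda(1-\lambda)D^2\\
&\le s^2-\lambda(s^2+D^2-t^2)+4\lambda^2.
\end{align*}
On the sphere, replace $z$ by $\hat z=z/\|z\|$. For unit $v$, we have $\|v-z\|^2=\|z\|\,\|v-\hat z\|^2+(1-\|z\|)^2$. The bound therefore grows by at most the factor $1/\|z\|=1+\lambda D^2/2+O(\lambda^2)$. In both models, the part of the intersection on the manifold thus lies in a ball centered on the manifold with squared radius
\[
s^2-\lambda G+O(\lambda^2),\qquad G=s^2-t^2+D^2(1-s^2/2).
\]
If $t\le s$, then $G\ge D^2(1-s^2/2)$. If $t\le D$, then $G\ge s^2(1-t^2/2)$. Either way $G\ge\gamma^2(1-R^2/2)>0$, so a small constant $\lambda$ makes the squared radius $s^2-\Omega(1)$. By~\eqref{eq:shrink}, the intersection has mass at most $\Lambda\,2^{-\Omega(d)}V(s)=N^{-\Omega(1)}V(s)$.
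\end{proof}

\Paragraph{Small Lists Have Short Edges}
Fix a budget $T=\lceil N^c\rceil$, where $0<c\le\eta/7$. Call a pool of size $m$ \emph{large} if $m\ge m_0=T^2/V(R)$. For such $m$, let $s_m$ be the radius at which a ball expects about $T^2$ pool members:
\[
V(s_m)=T^2/m.
\]
Then $s_m\le R$. Also $s_m\ge\gamma$, because $s_m^d\ge V(s_m)\ge1/N$.

\begin{lemma}[\textsc{Short Edges}]
\label{lem:short}
With high probability, the following holds for every interior node $u$ and each of its lists. If the list has at most $T$ entries and its pool has size $m\ge m_0$, then the list lies in $B(u,s_m)$.
\end{lemma}

\begin{proof}
Write $s=s_m$. Suppose that such a list has an entry beyond distance~$s$, and let $W$ be its entries within distance~$s$, so $|W|<T$. The scan went through every candidate in $B(u,s)$, and each was either kept or occluded by a member of~$W$. By~\eqref{eq:rule}, no candidate lies in
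\[
U=B(u,s)\setminus\bigcup_{w\in W}B(w,s).
\]
Now fix a node, a layer, and a set $W$ of fewer than $T$ labels, and condition on the positions of $u$ and~$W$. By~\eqref{eq:sep}, we need only consider positions with $u$ interior and $\gamma\le\|u-w\|\le s$ for all $w\in W$. Lemma~\ref{lem:overlap} gives $\mu(U)\ge(1-TN^{-\eta})V(s)\ge T^2/(2m)$. At least $m/2$ pool members remain random, and they all miss $U$ with probability at most $e^{-T^2/4}$. There are at most $\ell N\cdot N^T$ choices of the node, the layer, and~$W$, and $\ell N^{T+1}e^{-T^2/4}=o(1)$.
\end{proof}

\Paragraph{Deleting the Neighbors}
A search within budget can read only lists with at most $T$ entries, whatever the cap $M$ is. Lemma~\ref{lem:short} applies to exactly those lists, which is why we need no case split on the degree.

\begin{theorem}[\textsc{Hidden Neighbors}]
\label{thm:hidden}
Let $n\ge1$ satisfy $NV(R)\ge nN^{\beta}$ for a constant $\beta\ge3c$. With high probability, the search evaluates none of the $n$ points nearest to $q$ within cost~$T$. The same holds if its entries are picked among the other $N-n$ points with full knowledge of them.
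\end{theorem}

\begin{proof}
Fix $q$, the layers, and the coins. Call the $n$ nearest points \emph{hidden}, let $J$ be their labels, and let $C$ be the open ball of radius $r_{n+1}$ around~$q$. Let $\mathcal F$ consist of $J$ and all points that are not hidden. It determines~$C$, and it says of the hidden points only that they lie in~$C$. Given $\mathcal F$, they are therefore independent samples from $\mu$ conditioned on~$C$.

We may assume three events, each determined by $\mathcal F$ and each of high probability. First, $\gamma\le r_{n+1}\le R$, by~\eqref{eq:sep} and because $B(q,R)$ expects at least $nN^\beta$ points. (Within $B(q,R)$, ties have probability zero.) Second, $m_j\ge m_0$ for all $j\in J$. Indeed, at most $\ell m_0$ labels belong to pools that are not large, each is hidden with probability $n/N$, and $\ell m_0n/N\le\ell T^2N^{-\beta}=o(1)$. Third, the first $T$ entries are not hidden, either by choice or because $Tn/N=o(1)$.

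Build a \emph{ghost index} by deleting the hidden points from every pool. Run the search on it, stopping when the cost exceeds $T$ or before a non-interior node is expanded. This run is determined by~$\mathcal F$. It expands a set $E$ of at most $T$ interior nodes, all outside~$C$.

A candidate that is not kept has no effect on a scan, so a real list with no hidden entry equals its ghost. The real run thus copies the ghost run until it first reads a list with a hidden entry~$X_j$, and that list belongs to some $u\in E$. If the cost is still at most~$T$, the list has at most $T$ entries. Its pool has size at least $m_j\ge m_0$. Outside the failure event of Lemma~\ref{lem:short}, success therefore requires
\begin{equation}
\label{eq:hit}
X_j\in B(u,s_{m_j})\quad\text{for some } j\in J \text{ and } u\in E.
\end{equation}
Apply Lemma~\ref{lem:overlap} with $w=q$ and $t=r_{n+1}\le\|u-q\|$. Given $\mathcal F$, event~\eqref{eq:hit} has probability at most
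\[
\sum_{j\in J}T\cdot\frac{N^{-\eta}\,V(s_{m_j})}{\mu(C)}
=T^3N^{-\eta}\sum_{j}\frac1{m_j}\cdot\frac{\mathbf 1[j\in J]}{\mu(C)}.
\]
The last fraction has expectation~$1$. To see this, fix all points except $X_j$, and let $C_j$ be the open ball around $q$ that reaches the $n$-th nearest of them. Then $j\in J$ exactly when $X_j\in C_j$, and in that case $C=C_j$. By~\eqref{eq:harmonic}, the displayed bound has expectation at most $T^3N^{-\eta}\ell(1+\ln N)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $b<1$, and take $b=1/2$ if it is not given. Let $\beta=b/2$. On the sphere, \eqref{eq:grow} gives $V(R)\ge(R/\sqrt2)^d/2$. Since $d=O(\log N)$, some constant $R<\sqrt2$ has $V(R)\ge N^{-\beta}$. With $c=\min(\eta/7,\beta/3)$, Theorem~\ref{thm:hidden} then applies to every $n\le N^{1-b}$. Taking $n=k$ gives (i) and~(iii). Taking $n=\lfloor N^{1-b}\rfloor$ hides the whole outer ball and gives~(ii). In the local model, $NV(1)\ge N^b\ge kN^\beta$, so $R=1$ and $n=k$ give~(iii).
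\end{proof}

\subsection{Dense Regime}
\label{sec:dense}

We bound the cost by the number of expansions times the length of a list. The upper bounds in this section hold for every~$d$.

\Paragraph{Node Degree}
Consider a list of $u$ in SNG, HNSW, or Vamana. Two entries whose distances from $u$ lie in $[r,2r)$ are more than $r/\alpha$ apart, or the earlier would have occluded the later. On the sphere, comparing volumes in $\mathbb R^{d+1}$ allows at most $(4\alpha+1)^{d+1}$ such entries, and by~\eqref{eq:sep}, $O(\log N)$ such ranges cover all distances. In the local model, the assumptions on the doubling dimension and the distance ratio likewise give $2^{O(d)}$ entries in each of $O(\log N)$ ranges. Every list thus has at most $2^{O(d)}\log N$ entries.

\Paragraph{Exploration Cost}
We next count the nodes near the query.

\begin{lemma}[\textsc{Neighborhood Size}]
\label{lem:count}
Let $A\ge1$ be a constant and $j\le N$, with $j=k$ in the local model. With high probability, $B(q,Ar_j)$ holds at most $A^dj\ln^2N$ interior nodes.
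\end{lemma}

\begin{proof}
The claim is trivial if $j\ln N\ge N$. Otherwise, define $h$ by $NV(h)=j\ln N$; in the local model, $h\le1$. The ball $B(q,h)$ expects at least $j\ln N$ points, so $r_j\le h$ with high probability by Chebyshev's inequality. By~\eqref{eq:grow}, $B(q,Ah)$ expects at most $\Lambda A^dj\ln N$ interior nodes. Markov's inequality completes the proof.
\end{proof}

With $A=1+\varepsilon$ and $j=k$, the outer ball holds at most $2^{O(d)}\log^2N$ nodes. Reading all their lists costs at most $2^{O(d)}(\log N)^{O(1)}$, which is the first claim of Theorem~\ref{thm:main}(b).

\Paragraph{Total Cost}
In exact SNG or Vamana, a node $u$ either keeps or occludes every other node~$p$. Its list therefore contains some $w$, possibly $p$ itself, with
\begin{equation}
\label{eq:contract}
\|w-p\|\le\|u-p\|/\alpha.
\end{equation}
Ties have probability zero, so even for $\alpha=1$, some path from $u$ to $p$ moves closer to $p$ at every step. These paths confine beam search once it is near the query.

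\begin{lemma}[\textsc{Confined Beam}]
\label{lem:beam}
Consider exact SNG or Vamana on the sphere. Let $A\ge1$ be a constant, let $k\le j\le N$, and use the beam width $L=\min(N,\lceil(A+2)^dj\ln^2N\rceil)$. With high probability, once the search evaluates a node $u\in B(q,Ar_j)$, it returns the $k$ nearest neighbors after at most $2^{O(d)}j\log^4N$ further expansions.
\end{lemma}

\begin{proof}
For $i\ge j$, let $B_i=B(q,(A+2)r_i)$. The path from $u$ to any of the $i$ nearest points $p$ stays in $B(p,\|u-p\|)\subseteq B_i$. Hence, whenever all evaluated nodes of $B_i$ are expanded, so are the $i$ nearest points.

For $i=L$, this means that the search stops before it expands any further node outside~$B_L$. By Lemma~\ref{lem:count}, $B_L$ holds at most $2^{O(d)}j\log^4N$ nodes. The same lemma shows that $B_j$ holds at most $L$ nodes. The search therefore cannot stop while an evaluated node of $B_j$ is unexpanded, so it finds the $j\ge k$ nearest points.
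\end{proof}

For Vamana with $\alpha>1$, take $j=k$ and $A=2(\alpha+1)/(\alpha-1)$. Suppose that the closest evaluated node $u$ has $\|u-q\|>Ar_1$. Applying~\eqref{eq:contract} with $p$ the nearest neighbor of~$q$ gives an entry $w$ with
\[
\|w-q\|\le\frac{\|u-q\|+r_1}{\alpha}+r_1<\frac{\alpha+1}{2\alpha}\,\|u-q\|.
\]
Expanding $u$ thus produces a new closest node, nearer by a constant factor, which is expanded next. As $r_1\ge N^{-3/d}$, the search reaches $B(q,Ar_1)$ in $O(\log N)$ expansions. Lemma~\ref{lem:beam} and the degree bound then give a total cost of at most $2^{O(d)}\log^5N$.

\Paragraph{Shortcut Lower Bound}
Let $d=o(\log N)$ and $T_0=\lfloor\sqrt{\ln N}\rfloor$. Within cost $T_0$, a search only reaches nodes joined to its first $T_0$ entries by at most $T_0$ edges, through lists with at most $T_0$ entries. There are at most $T_0(\ell T_0+1)^{T_0}=N^{o(1)}$ such nodes, and they do not depend on~$q$. Define $h$ by $NV(h)=k\ln N$. As in Lemma~\ref{lem:count}, the outer ball lies in $B(q,(1+\varepsilon)h)$ with high probability. Over the choice of~$q$, this ball contains a given node with probability at most $(1+\varepsilon)^dV(h)=N^{-1+o(1)}$. A union bound shows that the shortcut phase costs more than $T_0$, which completes Theorem~\ref{thm:main}(b).

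\subsection{Small Datasets and Extensions}
\label{sec:small}

\Paragraph{Nearly Equal Distances}
Fix $g\in(0,1)$. By~\eqref{eq:shrink} with $r=\sqrt2$ and by symmetry, two random points of the sphere have squared distance outside $[2-g,2+g]$ with probability at most $(1-g^2/4)^{d/2}$. If $d\ge K\log N$ for a large constant $K=K(g)$, then with high probability no pair among $q,X_1,\dots,X_N$ does. For small $g$, all distances then agree up to a factor below $1+\varepsilon$, so the outer ball contains every point. If $\alpha>1$, we can also make this factor less than~$\alpha$. Vamana then occludes nothing, and each batch list has $\min(M,N-1)$ entries. This proves Theorem~\ref{thm:main}(c).

\Discussion{disc:exponent}{The Exponent}
The preceding argument applies to $d=\lceil K\log N\rceil$, which lies in the sparse regime. There, exact Vamana with $\alpha>1$ is a complete graph and its first expansion costs~$N$. The exponent in $N^{\Theta(1)}$ can therefore equal~$1$.

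It is less than $1$ in the following cases. (1)~If $M=N^{o(1)}$ and the outer ball holds at most $N^{1-b}$ points, exploration costs at most $(\ell M+1)N^{1-b}=N^{1-b+o(1)}$. (2)~If $d/\log N$ is a small enough constant, Theorem~\ref{thm:main}(b) bounds the total cost of exact Vamana by $N^{1-\Omega(1)}$. (3)~Under the same condition, this also holds for exact SNG started from $\lceil\sqrt N\ln N\rceil$ random entries. With high probability, one of them is among the $j=\lceil\sqrt N\rceil$ nearest points, so Lemma~\ref{lem:beam} bounds the cost by $2^{O(d)}\sqrt N\log^5N$. We claim no sublinear bound on the total cost of capped indexes.

\Discussion{disc:reverse}{Reverse Links}
Incremental implementations also add a new node to the list of each node in its own \emph{forward} list, pruning again on overflow. Theorem~\ref{thm:hidden} extends to this case on the sphere when $M\le T$. With all earlier nodes as candidates, the forward lists are unchanged. The final list of $u$ is determined by its forward list and by the nodes whose forward lists contain~$u$.

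Say that $v$ \emph{watches} $u$ if $v$ has position $m\ge m_0$ in some layer and $\|v-u\|\le s_m$. A node expects at most $\ell T^2(1+\ln N)$ other watchers. By a Chernoff bound, with high probability no node has more than~$T^3$. When building the ghost index, discard forward entries beyond $s_m$ for each large pool. By Lemma~\ref{lem:short}, doing so would not change the real index. The final list of $u$ then equals its ghost unless some hidden $X_j$ is within $s_{m_j}$ of $u$ or of a non-hidden watcher of~$u$. Adding these watchers to $E$ in~\eqref{eq:hit} multiplies the bound by at most $T^3+1$. It remains $o(1)$ because $c\le\eta/7$.

\section{Conclusion}

The power law of graph-based search can be proven without following the search toward its query. A cheap search reads only small lists, small lists have short edges, and short edges out of a few fixed nodes almost surely miss the query's nearest neighbors. Deleting those neighbors is what lets us treat the nodes as fixed. As the data becomes dense, lists and neighborhoods hold only $2^{O(d)}(\log N)^{O(1)}$ nodes, which gives the transition to subpolynomial and then poly-logarithmic cost.

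\end{document}
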